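# Convergence and Failure of the Monotone Primal-Dual Interior-Point Algorithm with Fixed-Ratio Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mizuno, Todd and Tunçel proposed a primal-dual algorithm for linear programming that improves both objective values at every iteration. Its centering parameter is a fraction $\gamma'$ of a constant cost value. In their suggested implementation, the primal and dual iterates separately move a fixed ratio $\tau$ of the way to the boundary. We show that this implementation can converge to a nonoptimal pair for every $\tau\in(0,1)$ and all sufficiently small $\gamma'>0$, including their choice $\gamma'=1/n$ for large $n$. The examples have real data and specially chosen starting points. We also show that a weak safeguard removes the failure: use the shorter step size in both spaces whenever it falls below an arbitrary fixed positive threshold. If neither objective is constant, the duality gap then tends to zero from every interior feasible point, for all $\tau,\gamma'\in(0,1)$ and without nondegeneracy assumptions.

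**Keywords:** Linear programming, primal-dual, interior-point methods, monotonicity, long steps, global convergence.

## 1 Introduction

Most analyses of primal-dual interior-point algorithms control the step size with a neighborhood of the central path or a potential function. Implementations typically use neither. They move a fixed ratio, such as .99, of the way to the boundary, with different step sizes in the two spaces [MMS89, LMS91]. Such steps need not even reduce the duality gap.

Mizuno, Todd and Tunçel [MTT92] found a value $\bar\gamma$ below which the centering parameter improves both objectives. They proved polynomial bounds for the choice $\gamma=\gamma'\bar\gamma$ inside the usual neighborhoods. They closed by suggesting that it be combined with separate fixed-ratio steps and a small $\gamma'$, such as $1/n$. The gap then decreases at every iteration. The question of this paper is whether it decreases to zero.

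The closest earlier work we know is by Kojima, Megiddo and Mizuno [KMM93]. They obtain global convergence from rules that depend only on the distances to the boundary, but their rules are not the plain fixed ratio. For primal affine scaling, ratios up to $2/3$ always succeed (Tsuchiya and Muramatsu [TM95]) and the ratio .999 can fail (Mascarenhas [Ma97]). Failures are also known for primal-dual affine scaling in semidefinite programming [MV99] and for a Mehrotra-type corrector algorithm [Ca09]. None of these results covers the monotone algorithm, whose centering parameter can vanish as the iterates approach the boundary.

First, we prove convergence for all $\tau,\gamma'\in(0,1)$, provided that a common step size is used whenever the shorter one is below a threshold $\delta>0$ (Theorem 3.1). The threshold may be arbitrarily small, and the ratio is never reduced. The proof depends on monotonicity in both objectives.

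Then we show that the threshold cannot be dropped (Theorem 5.1). For every $\tau$, all small $\gamma'>0$ and all large $n$, there is a problem with real data and a starting point from which the suggested implementation converges to a nonoptimal pair.

As in [Ma97], the failing sequence is asymptotically self-similar. We first choose the inner products among its directions and then build a problem that produces them. This is in the spirit of performance estimation [THG17], and it uses the multiple secant condition of Schnabel [Sc83].

## 2 Preliminaries

We consider the problems
$$
(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},
$$
where $A$ has full row rank and $n$ columns. We assume that a feasible pair $(x^0,s^0)>0$ is given. As in [MTT92], we exclude the case in which either objective is constant on its feasible region. Products, quotients and logarithms of vectors are componentwise, and $e$ is the vector of ones. We put $z:=xs$ and $\mu:=x^Ts/n$.

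The direction $(dx,ds)=(dx(\gamma),ds(\gamma))$ is defined by
$$
A\,dx=0,\qquad A^Tdy+ds=0,\qquad s\,dx+x\,ds=\gamma\mu e-z. \tag{1}
$$
With $\pi:=\sum_j dx_j(0)/x_j$, the constant cost centering values of [MTT92] can be written as
$$
\gamma_P=\frac{c^Tdx(0)}{\mu\pi},\qquad \gamma_D=\frac{n\mu+c^Tdx(0)}{\mu(n+\pi)}, \tag{2}
$$
where a zero denominator gives $+\infty$. Let $\bar\gamma:=\gamma_P$ if $\gamma_P\in(0,1]$, and $\bar\gamma:=\gamma_D$ otherwise.

**Lemma 2.1** ([MTT92, Section 3]). *We have $\bar\gamma\in(0,1]$ and*
$$
c^Tdx(\gamma)=(1-\gamma/\gamma_P)\,c^Tdx(0),\qquad b^Tdy(\gamma)=(1-\gamma/\gamma_D)\,b^Tdy(0).
$$
*If $0\le\gamma<\bar\gamma$, then $c^Tdx(\gamma)<0<b^Tdy(\gamma)$.*

Let $\tau,\gamma'\in(0,1)$ and $\delta\in[0,\infty]$.

**Algorithm:** For $k=0,1,\dots$, starting from $(x,s):=(x^k,s^k)$:

1. Compute $(dx,ds)$ from (1) with $\gamma:=\gamma'\bar\gamma$.
2. Set $\alpha_P:=\tau\max\{\alpha:x+\alpha\,dx\ge0\}$ and $\alpha_D:=\tau\max\{\alpha:s+\alpha\,ds\ge0\}$.
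3. Set $\alpha_k:=\min\{\alpha_P,\alpha_D\}$. If $\alpha_k<\delta$, replace both step sizes by $\alpha_k$.
4. Set $(x^{k+1},s^{k+1}):=(x+\alpha_Pdx,\ s+\alpha_Dds)$.

The step sizes are finite by Lemma 2.1 and weak duality. The implementation suggested in [MTT92] is the case $\delta=0$, while $\delta=\infty$ gives a common step size throughout. In all cases,
$$
x^{k+1}\ge(1-\tau)x^k,\qquad s^{k+1}\ge(1-\tau)s^k,\qquad \mu_{k+1}\le(1-(1-\gamma')\alpha_k)\mu_k. \tag{3}
$$
The iterates are bounded, because $(x-x^0)^T(s-s^0)=0$ gives $x^Ts^0+s^Tx^0\le 2n\mu_0$.

## 3 Convergence with a positive threshold

Throughout this section we suppose that $\delta>0$ and $\lim\mu_k>0$, and we derive a contradiction. By (3), $\sum\alpha_k<\infty$. After discarding finitely many iterations, we may assume that both step sizes equal $\alpha_k<1$.

We often omit the index $k$, and a superscript $+$ denotes the next iterate. The symbols $C$ and $\kappa$ denote positive constants independent of $k$, and $o(\cdot)$ refers to $k\to\infty$. Estimates are asserted for large $k$. With $\Delta x:=\alpha\,dx$, $\Delta s:=\alpha\,ds$ and $h:=\alpha\gamma\mu$, we have
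$$
z^+=(1-\alpha)z+he+\Delta x\,\Delta s,\qquad \Delta x_j\Delta s_j\le\frac{(h-\alpha z_j)^2}{4z_j}. \tag{4}
$$

**Lemma 3.1.** *There is a partition $(J,B)$ of the indices, with $J\neq\emptyset$, such that:*

*(a) $\omega_k:=\sum_{j\in J}z_j^k\to0$ and $\sum_k(\|\Delta x_B^k\|^2+\|\Delta s^k_B\|^2)<\infty$;*

*(b) $x_B$ and $s_B$ converge to positive vectors;*

*(c) $x'_Js''_J=0$ for any two accumulation points $(x',s')$ and $(x'',s'')$.*

**Proof:** If $z$ were bounded away from zero, then $dx/x$ and $ds/s$ would be bounded, contradicting $\alpha_k\to0$. Let $p$ be the largest integer such that the $p$-th smallest component of $z^k$ has lower limit zero. Then $1\le p<n$, and for some $\epsilon>0$ no $z^k$ has more than $p$ components below $\epsilon$. Choose $J$ of size $p$ so that $\omega_k\to0$ along a subsequence. Since $\Delta x^T\Delta s=0$,
$$
\omega^+=(1-\alpha)\omega+ph-\Delta x_B^T\Delta s_B. \tag{5}
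$$

Suppose $\omega^+<(1-\tau)^2\epsilon$. Then $\omega<\epsilon$ by (3), so $z_B\ge\epsilon e$. Hence $(1-\alpha)\omega\le\omega^++C\alpha^2$ by (4) and (5). Backward induction from a late index $L$ of the subsequence therefore gives
$$
\omega_k\le2\Big(\omega_L+C\sum_{l\ge k}\alpha_l^2\Big)
$$
for all large $k\le L$. Thus $\omega_k\to0$, and $x_B,s_B$ are bounded away from zero.

Squaring the last equation in (1) and using (5), we get
$$
\kappa(\|\Delta x_B\|^2+\|\Delta s_B\|^2)\le C\alpha^2-2\Delta x_B^T\Delta s_B\le C\alpha^2+2(\omega^+-\omega)+2\alpha\omega .
$$
Summation proves (a). By (4), $z$ now converges. So, for two accumulation points, every term of $\sum_j(x'_j-x_j'')(s_j'-s_j'')=0$ is nonpositive. All terms must vanish, which gives (b) and (c). □

Fix an accumulation point $(\bar x,\bar s)$, and define
$$
\ell:=\bar s_J^Tx_J+\bar x_J^Ts_J,\qquad d\ell:=\bar s_J^Tdx_J+\bar x_J^Tds_J .
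$$

**Lemma 3.2.** *We have $\ell\le(1+o(1))\omega$. For every direction (1),*
$$
|d\ell|\le C\sum_{j\in J}(s_j|dx_j|+x_j|ds_j|).
$$

**Proof:** Let $Q$ be the set of nonnegative points in the affine hull of the accumulation points of $s^k$. It lies in a dual level set, so it is a polytope. For $s'\in Q$, the vector $s'-\bar s$ is in the row space of $A$ and vanishes on $B$. It is orthogonal to $\bar x$ by Lemma 3.1(c). Hence $s_J'^Tx_J=\bar s_J^Tx_J$ whenever $Ax=b$, and the same holds with $dx$ in place of $x$.

Let $J_D$ consist of the indices in $J$ at which some accumulation point of $s^k$ is positive. Then $x_j\le C\bar s_J^Tx_J$ for $j\in J_D$. Taking for $s'$ the accumulation point nearest to $s$, we obtain
$$
\bar s_J^Tx_J=\sum_{j\in J_D}s'_jx_j\le\sum_{j\in J_D}z_j+o(1)\,\bar s_J^Tx_J .
$$
The symmetric estimate involves a set $J_P$, which is disjoint from $J_D$ by Lemma 3.1(c). Adding the two estimates proves the first assertion.

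If $Q$ has $q$ vertices, then $s'\ge\hat s/q$ for some vertex $\hat s$. Since $s-s'\to0$, we have $\hat s\le2qs$ for large $k$. Hence $|\bar s_J^Tdx_J|=|\hat s_J^Tdx_J|\le2q\sum_Js_j|dx_j|$. The other term of $d\ell$ is handled symmetrically. □

Put $\|u\|_*^2:=\sum_{j\in B}(s_j/x_j)u_j^2$. We will repeatedly use the following identity: if $su+xu'=-tz+\rho$ on $B$, then
$$
u_B^Tu'_B=-t\,s_B^Tu_B-\|u\|_*^2+\sum_{j\in B}\rho_ju_j/x_j. \tag{6}
$$
Define
$$
T:=1-\prod_{l\ge k}(1-\alpha_l),\qquad F:=c^T(x-\bar x),\qquad R:=\|\bar x-x\|_* .
$$
All three tend to zero, and $F$ decreases by Lemma 2.1. The next lemma says that, on $B$, the remaining iterations together resemble one affine-scaling step of size $T$.

**Lemma 3.3.** *We have $\omega\le CTF$. On $B$,*
$$
s(\bar x-x)+x(\bar s-s)=-Tz+\rho,\qquad\text{where }\ \|\rho\|^2=o(R^2+\omega).
$$

**Proof:** By (3),
$$
s_B^T\Delta x_B=c^T\Delta x-s_J^T\Delta x_J\ge-(F-F^+)-\omega^+/(1-\tau).
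$$
Apply (6) to $(\Delta x,\Delta s)$ and substitute in (5). Since $\Delta x_B\to0$, we get
$$
(1-\alpha)\omega+h/2+\|\Delta x\|_*^2\le(1+C\alpha)\omega^++\alpha(F-F^+).
$$
Iterate this inequality, using $\sum\alpha_l<\infty$, $\alpha_l\le T_k$ for $l\ge k$, and $F_l\ge F_{l+1}$. The result is
$$
\omega+\sum_{l\ge k}\big(h_l+\|\Delta x^l_B\|^2\big)\le CTF. \tag{7}
$$
Iterating (4), and then using (7), Lemma 3.1 and the Cauchy–Schwarz inequality, gives
$$
\|\rho\|\le C\sum_{l\ge k}\big(h_l+\|\Delta x_B^l\|\|\Delta s_B^l\|\big)+CR\|\bar s_B-s_B\|=o(\sqrt{TF}+R).
$$

It remains to bound $TF$. Orthogonality gives $(\bar x-x)_B^T(\bar s-s)_B=\ell-\omega$. Also,
$$
-s_B^T(\bar x-x)_B=F+s_J^T(\bar x-x)_J\ge F-\omega .
$$
So (6) and Lemma 3.2 yield $TF\le C(R^2+\omega+R\|\rho\|)$. Substituting this in the bound on $\|\rho\|$ completes the proof. □

We now compare the current direction with the whole remaining displacement.

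**Lemma 3.4.** *Let $(dx,ds)$ be the direction for any $\gamma\in[0,1]$. Put $g:=\gamma\mu$, $E:=-dx_J^Tds_J$ and $u:=\bar x-x-T\,dx$. Then*
$$
T^2E+\tfrac12\|u\|_*^2\le(1-T)\omega-\ell-T\,d\ell+pTg+o(R^2+\omega+Tg).
$$

**Proof:** Let $u':=\bar s-s-T\,ds$, so that $u^Tu'=0$. Expanding and using (1),
$$
u_J^Tu_J'=(1-T)\omega-\ell-T\,d\ell+pTg-T^2E .
$$
On $B$ we have $su+xu'=\rho-Tge$. By (6),
$$
u_B^Tu'_B\le-\tfrac12\|u\|_*^2+C(\|\rho\|^2+T^2g^2).
$$
Add the two relations and apply Lemma 3.3. □

**Theorem 3.1.** *Under the assumptions of Section 2, let $\tau,\gamma'\in(0,1)$ and $\delta\in(0,\infty]$. From every interior feasible starting point, both objective values converge strictly monotonically to the optimal value.*

**Proof:** Suppose $\lim\mu_k>0$, and put $\theta:=\alpha/T\in(0,1)$. Then $T^+=(1-\theta)T/(1-\alpha)$. The inequality
$$
\omega^+<(1-\alpha)(1-\theta)\omega \tag{8}
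$$
holds infinitely often. Otherwise we would eventually have $\omega^+/T^+\ge(1-\alpha)^2\omega/T$, contradicting $\omega/T\le CF\to0$. By primal-dual symmetry, we may assume that $\bar\gamma=\gamma_P$ at infinitely many of these iterations. From now on we consider only those.

By (3) and (8), $1-\theta>(1-\tau)^2$. For the direction used by the algorithm, (5) and (8) give
$$
T^2E>\big(pTg+(1-\alpha)\omega\big)/\theta .
$$
Since $\ell^+\ge(1-\tau)\ell$, we also have
$$
-\ell-T\,d\ell\le(\tau-\theta)\ell/\theta\le\tau(1-\theta)\ell/\theta .
$$
Lemma 3.4 now implies
$$
\frac{1-\theta}{\theta}(\omega-\tau\ell+pTg)+\tfrac12\|u\|_*^2\le o(R^2+\omega+Tg).
$$
By Lemma 3.2, $\omega-\tau\ell\ge\kappa\omega$. It follows that $R>0$ and
$$
(\omega+Tg)/\theta=o(R^2),\qquad \|u\|_*=o(R),\qquad T^2E=o(R^2), \tag{9}
$$
where the last estimate uses $E>0$ and Lemma 3.4 again. Moreover, (3) and (8) give $\alpha|s_J^Tdx_J|\le C\omega$. Hence $T^2|s_J^Tdx_J|\le CT\omega/\theta=o(R^2)$.

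Next consider the direction for $\gamma=0$ at the same point, and mark its quantities with a subscript $0$. Put
$$
W^2:=\sum_{j\in J}z_j\big[(dx_j(0)/x_j)^2+(ds_j(0)/s_j)^2\big]=\omega+2E_0,\qquad W\ge0 .
$$
By Lemma 3.2 and Cauchy–Schwarz, $|d\ell_0|$ and $|s_J^Tdx_J(0)|$ are at most $C\sqrt\omega\,W$. Lemma 3.4 and (9) give
$$
\tfrac12T^2W^2+\tfrac12\|u_0\|_*^2\le o(R)\,TW+o(R^2).
$$
Thus $TW$ and $\|u_0\|_*$ are $o(R)$. Consequently $T^2E_0$ and $T^2s_J^Tdx_J(0)$ are $o(R^2)$.

For either direction, $E=dx_B^Tds_B$, so (6) gives
$$
-T^2c^Tdx=\|T\,dx\|_*^2+T^2E-Tg\sum_{j\in B}T\,dx_j/x_j-T^2s_J^Tdx_J .
$$
By the estimates above, the right-hand side is $R^2+o(R^2)$ in both cases. Therefore $c^Tdx(\gamma)/c^Tdx(0)\to1$. But this ratio equals $1-\gamma'$ by Lemma 2.1, a contradiction. Hence $\mu_k\to0$. Strict monotonicity follows from Lemma 2.1. □

## 4 Separate step sizes near the boundary

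From now on $\delta=0$. Let $L$ be a subspace of $\mathbb R^J$, let $H\in\mathbb R^{B\times J}$, and let $v\in\mathbb R^B$ be positive. Consider
$$
\min\{v^Tx_B:\ x_J\in L,\ x_B=v+Hx_J,\ x\ge0\}. \tag{10}
$$
Its dual slacks are characterized by $s\ge0$ and $s_J+H^T(s_B-v)\in L^\perp$. The pair $\bar x=\bar s=(0,v)$ is feasible and has gap $\|v\|^2>0$.

We magnify a neighborhood of this pair. For positive $x,s\in\mathbb R^J$, the limiting form of (1) is
$$
dx\in L,\qquad ds-H^T(v+H\,dx)\in L^\perp,\qquad s\,dx+x\,ds=ge. \tag{11}
$$
From its solution for $g=0$, define $\psi:=-v^TH\,dx$ and $\pi:=\sum_jdx_j/x_j$. The limiting form of $\mu\bar\gamma$ is
$$
G:=\psi/|\pi|\ \text{ if }\pi<0,\qquad G:=(\|v\|^2-\psi)/\pi\ \text{ if }\pi>0. \tag{12}
$$

Given $\lambda\in(0,1)$ and $N$, call a sequence *periodic* if increasing its index by $N$ multiplies it by $\lambda$. For periodic step sizes $a_k,a_k'>0$, write
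$$
dx^k:=(x^{k+1}-x^k)/a_k,\qquad ds^k:=(s^{k+1}-s^k)/a'_k .
$$
A positive periodic sequence $(x^k,s^k)$ with such step sizes is a *cycle* if, for every $k$:

- (i) $\pi\ne0$, $0<\psi<\|v\|^2$, and $(dx^k,ds^k)$ solves (11) with $g=\gamma'G$;
- (ii) $\min_jx_j^{k+1}/x_j^k=\min_js_j^{k+1}/s_j^k=1-\tau$, and each minimum is attained only once.

**Lemma 4.1.** *If a cycle exists, then the algorithm applied to (10) converges to $(\bar x,\bar s)$ from some interior feasible point.*

**Proof:** Write feasible points as
$$
x_J=\eta\hat x,\quad s_J=\eta\hat s,\quad x_B=v+\eta H\hat x,\quad s_B=v+\eta u,
$$
where $\hat x\in L$ and $\hat s+H^Tu\in L^\perp$. Divide the last equation of (1) by $\eta$ on $J$, and put $g=\gamma\mu/\eta$. The resulting linear system is nonsingular at $\eta=0$ when $\hat x,\hat s>0$. There it reduces to (11), with $ds_B=-v-H\,dx_J$.

By (2) and (i), near each point of the cycle $\mu\bar\gamma/\eta$ extends smoothly across $\eta=0$, with value $G$. By (ii), so do $\alpha_P/\eta$ and $\alpha_D/\eta$, with values $a_k$ and $a'_k$ on the cycle. The bounds on $\psi$ also show that neither objective is constant.

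Let $\Phi$ perform $N$ iterations, divide $(\hat x,\hat s,u)$ by $\lambda$, and multiply $\eta$ by $\lambda$. The rescaling does not change the point represented. The map $\Phi$ is smooth near its fixed point
$$
(\hat x,\hat s,u,\eta)=\Big(x^0,\ s^0,\ \sum_{k\ge0}a_k'(v+H\,dx^k),\ 0\Big),
$$
which we take as the origin. It suffices to find an arbitrarily small orbit of $\Phi$ with $\eta>0$.

We follow Irwin's proof of the stable manifold theorem [Ir70]. Choose $\varrho\in(\lambda,1)$ different from the moduli of the eigenvalues of $D\Phi(0)$. On sequences with norm $\sup_{i\ge0}\varrho^{-i}\|\zeta_i\|$, consider the $C^1$ map $(\zeta_i)\mapsto(\zeta_{i+1}-\Phi(\zeta_i))$. Its derivative at zero is onto: solve forward on the generalized eigenspaces with moduli below $\varrho$, and backward on the others. Its kernel consists of the linear orbits in the sum of the former spaces.

Since $\eta\circ\Phi=\lambda\eta$, the functional $\eta$ vanishes on the latter spaces, and so it is nonzero on the kernel. The implicit function theorem gives a manifold of orbits tangent to the kernel. This manifold contains the required orbit. □

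## 5 Construction of a cycle

We begin with a core system that has no centering. For a symmetric positive definite $M$ and a vector $r$, its direction is
$$
ds=M\,dx+r,\qquad s\,dx+x\,ds=0. \tag{13}
$$
We first shrink $(x,s)$ in continuous time by moving $x$ and $s$ alternately. Then we discretize. Finally we add variables that make the ratio test select the desired step sizes.

For a positive scalar sequence with $u_{i+8}=\lambda u_i$, put $V_i:=u_i\log(u_{i+1}/u_{i-1})$. Let $\Gamma(u)$ be the $8\times8$ outer product of the lists
$$
(u_i,V_i)_{i=0,2,4,6}\qquad\text{and}\qquad(u_i,V_i)_{i=1,3,5,7}.
$$
We name positions in this matrix by the corresponding products, reading indices modulo 8. Let $\mathcal K$ be the convex cone generated by all $\Gamma(u)$.

**Lemma 5.1.** *The cone $\mathcal K$ has nonempty interior. Its closure contains every matrix that is zero in the positions $u_iu_l$, nonpositive in the positions $u_{i-1}V_i$, and nonnegative in the positions $u_{i+1}V_i$.*

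**Proof:** Write $u_i=\exp(-D_i)$, so that $V_i=\exp(-D_i)(D_{i-1}-D_{i+1})$. We specify $D_i$ on eight consecutive indices, placed so that an index with $D_i=0$ is not at an end. Unspecified values equal $D$, and $D\to\infty$. In each row below, all $u$'s and $V$'s not listed on the right tend to zero.

| Specified values | Nonzero limits |
|---|---|
| $D_i=0$ | $u_i=1$ |
| $D_i=\log D,\ D_{i\mp1}=2D$ | $V_i=\pm1$ |
| $(D_{i-2},\dots,D_{i+1})=(\sqrt D,\log D,0,\log D)$ | $u_i=1,\ V_{i+1}=-1$ |
| $(D_{i-1},\dots,D_{i+2})=(\log D,0,\log D,\sqrt D)$ | $u_i=1,\ V_{i-1}=1$ |
| $D_i=D_{i+1}=\log D$ | $V_i=1,\ V_{i+1}=-1$ |
| $(D_i,\dots,D_{i+3})=(\log D,\log\log D,\frac12\log D,D^{1/4})$ | $V_i=1,\ V_{i+1}=\frac12$ |

Indices of opposite parity have cyclic distance 1 or 3. At distance 3, a pattern from the second row can be combined with one from either of the first two rows. The last four rows treat distance 1. We thus obtain every required signed unit matrix, up to a positive factor. The remaining entries $u_iu_l$ are linearly independent monomials, so $\mathcal K$ spans all matrices. □

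Consider the flow $\dot x=a\,dx$, $\dot s=a'ds$ of (13) through eight phases of lengths $t_1,\dots,t_8$. Let $(a,a')=(1,\beta)$ in odd phases and $(a,a')=(\beta,1)$ in even phases. The *closing error* is the final state minus $\lambda$ times the initial state.

**Lemma 5.2.** *For $\beta=0$ there are $\lambda\in(0,1)$, positive phase lengths, a dimension $K$, data $(M,r)$ and a positive initial state with zero closing error. The derivative of the closing error with respect to the initial state and $(M,r)$ is onto.*

**Proof:** Define $U$ by
$$
(U_0,\dots,U_3)=(1,\theta^2,\theta,\theta^3),\qquad U_{i+4}=\sqrt\lambda\,U_i,\qquad \sqrt\lambda=\exp(-\theta^{-3}).
$$
Put $\vartheta_i:=U_{i+1}/U_{i-1}$ and $\Lambda_i:=(U_i/U_{i-1})\log(1/\vartheta_i)$. As $\theta\to0$, every $\vartheta_i\to0$. Also $\Lambda_i\to0$ for $i\equiv0,1$ and $\Lambda_i\to\infty$ for $i\equiv2,3\pmod 4$. So we can fix a small $\theta$ and choose $t_i>0$, with $t_{i+8}=\lambda t_i$, such that
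$$
\begin{aligned}
\frac{6-9\vartheta_i+\Lambda_i}{4}&<\frac{t_i}{U_{i-1}}<\frac{9-18\vartheta_i+\Lambda_i}{5}&&(i\equiv0,1),\\
\frac{18-9\vartheta_i+\Lambda_i}{5}&<\frac{t_i}{U_{i-1}}<\frac{9-6\vartheta_i+\Lambda_i}{4}&&(i\equiv2,3).
\end{aligned}\tag{14}
$$

Let $(\kappa_i,c_i)=(2,4)$ for $i\equiv0,3$ and $(\kappa_i,c_i)=(4,5)$ for $i\equiv1,2\pmod4$. Take orthonormal vectors $\mathbf e,\mathbf e_0,\mathbf e_1,\mathbf f_0,\dots,\mathbf f_7$, and set
$$
\mathbf u_i:=U_i(\mathbf e+\kappa_i\mathbf e_{i\bmod2}+\mathbf f_{i\bmod8}).
$$
Choose $\mathbf w$ outside the span of the $\mathbf u_i$ with $\mathbf w^T\mathbf u_i=(-1)^ic_iU_i$, and put
$$
\mathbf V_i:=\mathbf u_{i-1}-\mathbf u_{i+1}+(-1)^it_i\mathbf w. \tag{15}
$$
Form $\boldsymbol\Gamma$ like $\Gamma(u)$, using inner products of these vectors. Then $\boldsymbol\Gamma-\Gamma(U)$ vanishes in the positions $u_iu_l$. The inequalities (14) say exactly that it is negative in the positions $u_{i-1}V_i$ and positive in the positions $u_{i+1}V_i$.

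Pick $\Gamma_1\in\operatorname{int}\mathcal K$. The Gram matrix of $\mathbf u_0,\dots,\mathbf u_7,\mathbf w$ is positive definite. We may therefore perturb these vectors so that each $\mathbf u_i^T\mathbf u_l$, with $i$ even and $l$ odd, changes by $\epsilon$ times the corresponding entry of $\Gamma_1$. We retain (15). For small $\epsilon>0$, the vectors remain independent and Lemma 5.1 applies to $\boldsymbol\Gamma-\Gamma(U)-\epsilon\Gamma_1$. Hence the new $\boldsymbol\Gamma$ is interior to $\mathcal K$.

It follows that $\boldsymbol\Gamma$ is a sum of finitely many matrices $\Gamma(u)$, say $K$ of them, which span $\mathbb R^{8\times8}$. Collect these $K$ sequences into vectors $u_i,V_i\in\mathbb R^K$, and define
$$
(p^i,q^i):=\begin{cases}(u_{i+1}-u_{i-1},\,-V_i)/t_i,& i\text{ odd},\\ (-V_i,\ u_{i+1}-u_{i-1})/t_i,& i\text{ even}.\end{cases}
$$
Since $\lambda\neq1$, the $p$'s and $q$'s are invertible linear transforms of the even and odd lists, respectively. Thus the matrices $(p^i_jq^l_j)_{i,l}$, $j=1,\dots,K$, span $\mathbb R^{8\times8}$. In particular, $p^1,\dots,p^8$ are independent.

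The same transforms of the bold vectors give independent vectors $\mathbf p^i$, and $\mathbf q^i=\mathbf p^i+\mathbf w$ by (15). Let $P$ and $Q$ have columns $p^i-p^1$ and $q^i-q^1$ for $i=2,\dots,8$. Then $P^TQ$ is the Gram matrix of the $\mathbf p^i-\mathbf p^1$, so it is symmetric positive definite. Set
$$
M:=Q(P^TQ)^{-1}Q^T+I-P(P^TP)^{-1}P^T,\qquad r:=q^1-Mp^1 .
$$
This $M$ is symmetric positive definite, and
$$
q^i-Mp^i-r=0\qquad(i=1,\dots,8). \tag{16}
$$

In an odd phase, $s$ and $s\log x+Mx+tr$ are constant. In an even phase, $x$ and $x\log s+M^{-1}(s-tr)$ are constant. The maps $x\mapsto s\log x+Mx$ and $s\mapsto x\log s+M^{-1}s$ are diffeomorphisms from the positive orthant onto $\mathbb R^K$. Indeed, they are gradients of superlinear functions with positive definite Hessians and infinite slope at the boundary. So equation $i$ of (16) holds precisely when phase $i$, holding $u_i$ fixed, carries $u_{i-1}$ to $u_{i+1}$. The flow from $(x,s)=(u_0,u_1)$ therefore closes.

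By the same equivalence, it remains to show that (16) has a surjective derivative with respect to $(u,M,r)$. Suppose $(y^1,\dots,y^8)$ annihilates its range. Varying $M$ shows that $\sum_l y^l(p^l)^T$ is skew-symmetric. Since the $p^l$ are independent, $y^l=\sum_iZ_{il}p^i$ for some matrix $Z$. Scaling coordinate $j$ of all odd $u_i$ scales every $q^l_j$ and fixes every $p^i_j$. Hence $\sum_{i,l}Z_{il}p_j^iq_j^l=0$ for all $j$, and $Z=0$. □

Now fix $\tau$. Given periodic step sizes, call a positive periodic scalar sequence $f$ *admissible* if
$$
\xi_k:=1-\frac{a'_k}{a_k}\Big(\frac{f_{k+1}}{f_k}-1\Big)>1-\tau\ \text{ for all }k,\qquad \prod_{k=0}^{N-1}\xi_k<\lambda .
$$
Call a positive sequence *nonblocking* if all its successive ratios exceed $1-\tau$.

**Lemma 5.3.** *There are $N$, periodic step sizes, data $(M,r)$ and a positive periodic sequence $(x^k,s^k)$ satisfying (13) such that:*

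*(a) the equations (13) for $k=0,\dots,N-1$ have a surjective derivative with respect to the sequence and $(M,r)$;*

*(b) all coordinates are nonblocking, and no two of $x^0,\dots,x^{N-1}$ are proportional;*

*(c) the space $\mathcal X:=\{(\phi^Tx^k)_k:\phi\in\mathbb R^K\}$ contains an admissible nonblocking sequence;*

*(d) for each $k$, some admissible sequence has ratio $1-\tau$ at step $k$ and larger ratios at the other steps of the period. The same holds with $a$ and $a'$ interchanged.*

**Proof:** By Lemma 5.2, the flow can still be closed for a small $\beta\in(0,1)$, which we fix. The phase averages of $dx$ remain independent. Hence so do the values of $x$ at the eight phase endpoints.

Along this flow, $dx$ is never a multiple of $x$. To see this, let $\Theta=\operatorname{diag}(s/x)$. Since $r\neq 0$,
$$
r^Tdx=-r^T(M+\Theta)^{-1}r<0,\qquad r^TM^{-1}ds=r^T\big(M^{-1}-(M+\Theta)^{-1}\big)r>0. \tag{17}
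$$
Repeating the period takes the state to zero, so $r^Tx>0>r^TM^{-1}s$. If $dx=\kappa x$, then $ds=-\kappa s$, and (17) would give both $\kappa<0$ and $\kappa>0$.

Divide each phase into $m$ nearly equal Euler steps, so that $N=8m$. As $m\to\infty$, the discrete closing error converges locally in $C^1$ to the continuous one. Restrict the unknowns to an affine slice on which the derivative is invertible. For large $m$ we get a nearby closed solution that depends smoothly on the mesh points. This solution satisfies (a), and its relative changes per step are $O(1/m)$.

Moving a mesh point $k$ interior to a phase changes the composition of its two adjacent steps at rate $O(1/m)$. All other states of the closed solution therefore move at rate $O(1/m)$. By the preceding observation about $dx$, the vector $x^k/\|x^k\|$ moves at a rate bounded away from zero. Since the phase endpoints are independent, a generic small change of the mesh gives (b).

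For (c) and (d), note that
$$
\log\prod_k\xi_k\le-\sum_k(a_k'/a_k)\log(f_{k+1}/f_k). \tag{18}
$$
The right-hand side depends only on the values of $f$ at the phase endpoints, and its gradient in these values is nonzero. For $f=x_1$ along the continuous flow, it equals $\log\lambda$ by (13). By independence of the endpoints, a small change of $\phi$ makes it less than $\log\lambda$. This persists for large $m$ and proves (c).

For (d), choose an even and an odd phase not containing step $k$. Give $f$ the ratio $1-\tau$ at step $k$ and the ratio $\exp(t/m)$ throughout the even phase. Give it a constant ratio throughout the odd phase, chosen to make it periodic, and ratio 1 elsewhere. The right-hand side of (18) is at most
$$
\beta^{-1}\big(|\log(1-\tau)|-t\big)+\beta\big(t+|\log\lambda|\big).
$$
This is less than $\log\lambda$ for a large $t$ independent of $m$ and $k$. The remaining requirements hold for large $m$. The other assertion is symmetric. □

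For periodic scalar sequences $f$ and $\sigma$, define
$$
(\mathcal A(f)\sigma)_k:=\sigma_k\frac{f_{k+1}-f_k}{a_k}+f_k\frac{\sigma_{k+1}-\sigma_k}{a'_k}.
$$
The equation $\mathcal A(f)\sigma=g$ is the last equation of (11) for one coordinate. It reads $\sigma_{k+1}=\xi_k\sigma_k+a_k'g_k/f_k$. If $f$ is admissible and $g$ is positive and periodic, it has a unique periodic solution, which is positive and nonblocking. We call this solution the *partner* of $f$.

Let $\mathcal U\subset\mathcal X$ be the nonempty open set of admissible nonblocking sequences. Fix a value for $\|v\|^2$ greater than $r^TM^{-1}r$. By (17), $\psi_k:=-r^Tdx^k$ lies in $(0,\|v\|^2)$.

**Lemma 5.4.** *There are $f^1,\dots,f^{2N}\in\mathcal U$ and positive rationals $\nu_1,\dots,\nu_N$ such that the numbers*
$$
\pi_k:=\sum_{j=1}^K\frac{dx^k_j}{x_j^k}+\sum_{i=1}^N\nu_i\frac{f^i_{k+1}-f^i_k}{a_kf^i_k}
$$
*are nonzero and, with $g_k$ defined from $(\psi_k,\pi_k)$ by (12), the partners of $f^{N+1},\dots,f^{2N}$ form a basis of the periodic sequences.*

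**Proof:** By Lemma 5.3(b), the rational functions $f\mapsto f_{k+1}/f_k-1$ on $\mathcal X$ have poles on distinct hyperplanes. They are therefore independent on $\mathcal U$. Choose $f^1,\dots,f^N$ so that the affine map $\nu\mapsto\pi$ is invertible. As $\nu$ ranges over the positive vectors with all $\pi_k\ne0$, the sequence $g$ ranges over a nonempty open set.

Take $f\in\mathcal U$. By Lemma 5.3(b), there is $\tilde f\in\mathcal X$ for which the $N$ numbers $\tilde f_k/f_k$ are distinct. For any complex $t$, at most one entry of $\tilde f-tf$ in a period vanishes. Hence $N-1$ consecutive equations of $\mathcal A(\tilde f-tf)\sigma=0$ determine $\sigma$ from a single entry. So all eigenspaces of $Z:=\mathcal A(f)^{-1}\mathcal A(\tilde f)$ are one-dimensional, and the cyclic vectors of $Z$ form an open dense set.

Choose a rational $\nu$ for which $\mathcal A(f)^{-1}g$ is cyclic. For small real $t$, the sequence $f+t\tilde f$ lies in $\mathcal U$ and has partner $(I+tZ)^{-1}\mathcal A(f)^{-1}g$. Expansion in powers of $t$ shows that these partners span the periodic sequences. □

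**Theorem 5.1.** *For every $\tau\in(0,1)$ there are $n_0$ and $\gamma_0>0$ with the following property. For all $n\ge n_0$ and $\gamma'\in(0,\gamma_0)$, there is a linear program with real data and $n$ variables, and an interior feasible starting point, from which the algorithm with $\delta=0$ converges to a pair with positive duality gap. In particular, this holds for $\gamma'=1/n$ and all large $n$.*

**Proof:** We use four groups of coordinates. Each coordinate is a pair of positive periodic sequences $(x_j,\sigma_j)$ and has a weight $\nu_j$. Start with $g$ as in Lemma 5.4 and the following values, where $\epsilon$ is a small parameter.

| Group | Sequences | Weights |
|---|---|---|
| 0 | the core of Lemma 5.3, with $\sigma=s$ | $1$ |
| 1 | $f^1,\dots,f^N$ and their partners | $\nu_1,\dots,\nu_N$ |
| 2 | $f^{N+1},\dots,f^{2N}$ and their partners | $\epsilon$ |
| 3 | the $2N$ sequences of Lemma 5.3(d) and their partners | $\epsilon^2$ |

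In group 3, the $N$ sequences of the first kind serve as $x_j$. The other $N$ serve as $\sigma_j$, with partners defined symmetrically. These $2N$ prescribed sequences stay fixed throughout the proof.

We denote groups by bracketed subscripts. Let $F_1,F_2$ be fixed matrices expressing the initial $x_{[1]},x_{[2]}$ in terms of $x_{[0]}$. Since the $\sigma$-sequences of group 2 form a basis, there is a unique matrix $Y$ with $\sigma_{[3]}=Y\sigma_{[2]}$. It depends smoothly on the sequences. At every step we impose
$$
\begin{gathered}
dx_{[1]}=F_1dx_{[0]},\qquad dx_{[2]}=F_2dx_{[0]}-\epsilon Y^Tdx_{[3]},\qquad d\sigma_{[3]}=Y\,d\sigma_{[2]},\\
d\sigma_{[0]}+\gamma'F_1^T(\nu_{[1]}\,d\sigma_{[1]})+\gamma'\epsilon F_2^Td\sigma_{[2]}=M\,dx_{[0]}+r,
\end{gathered}\tag{19}
$$
and
$$
\sigma_jdx_j+x_jd\sigma_j=\begin{cases}\gamma'g&\text{in group 0},\\ g&\text{in the other groups}.\end{cases}\tag{20}
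$$
We also require that $g$ be given by (12), with $\psi=-r^Tdx^a_{[0]}$ and $\pi=\sum_j\nu_jdx^a_j/x_j$. Here $dx^a$ is obtained by solving (19)–(20) at the same state with $g=0$. This linear system is nonsingular at $\gamma'=\epsilon=0$, where it can be solved group by group. So $dx^a$ is smooth nearby.

Our starting values satisfy all these equations at $\gamma'=\epsilon=0$. There the equations are triangular. The core equations have a surjective derivative by Lemma 5.3(a). The core determines $x_{[1]}$, $x_{[2]}$ and $g$, and these in turn determine the partners and $Y$. The implicit function theorem therefore gives a nearby solution, with slightly changed $(M,r)$, for all small $(\gamma',\epsilon)$. All strict inequalities persist, and at each step exactly one $x_j$ and one $\sigma_j$ have ratio $1-\tau$.

Fix such an $\epsilon>0$ with every $n_j:=\nu_j/\epsilon^2$ an integer, and let $\gamma'>0$ be small. Put $s_j:=\sigma_j$ in group 0 and $s_j:=\gamma'\nu_j\sigma_j$ elsewhere. Let $L$ be the subspace defined by the first two equations of (19). The other two say precisely that
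$$
ds-(M\,dx_{[0]}+r,\,0,\,0,\,0)\in L^\perp .
$$
Equation (20) becomes $s_jdx_j+x_jds_j=\gamma'\nu_jg$.

Replace coordinate $j$ by $n_j$ copies of $(x_j,s_j/n_j)$, and add to $L$ the requirement that primal copies be equal. Call the resulting index set $J$. Every copy now has right-hand side $\gamma'\epsilon^2g$. The unweighted sum $\pi$ over $J$ is $\epsilon^{-2}$ times the weighted sum above, so $G=\epsilon^2g$. Coordinates in group 3 have just one copy, so the minimum ratios are still attained only once.

Finally, take any $B$ with $|B|\ge K+1$, and set
$$
H\,dx:=O\,(M^{1/2}dx_{[0]},0,\dots,0),\qquad v:=O\,(M^{-1/2}r,\zeta,0,\dots,0).
$$
Here $dx_{[0]}$ is read from the first copies, $\zeta$ gives $\|v\|^2$ its fixed value, and $O$ is an orthogonal matrix making $v$ positive. Then $H^T(v+H\,dx)$ equals $M\,dx_{[0]}+r$ on those copies and zero elsewhere. We have constructed a cycle, and Lemma 4.1 proves the theorem with $n_0=|J|+K+1$. □

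## 6 Concluding remarks

Monotonicity in both objectives does not by itself make separate fixed-ratio steps convergent. It does suffice once very short steps are made equal, and this safeguard costs one comparison per iteration. Both theorems remain true if step sizes are capped at 1, since the arguments concern steps that tend to zero. The proof of Theorem 3.1 also allows $\gamma'$ to vary in a compact subinterval of $(0,1)$.

Theorem 3.1 gives no iteration bound. In Theorem 5.1 we have not estimated $n_0$ or $\gamma_0$, and we do not claim that the failing starting points are well centered or form an open set. We do not know whether the algorithm with $\delta=0$ can fail when $\gamma'$ is close to 1.

## References

[Ca09] C. Cartis, Some Disadvantages of a Mehrotra-Type Primal-Dual Corrector Interior Point Algorithm for Linear Programming, *Applied Numerical Mathematics* 59 (2009), pp. 1110-1119.

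[Ir70] M.C. Irwin, On the Stable Manifold Theorem, *Bulletin of the London Mathematical Society* 2 (1970), pp. 196-198.

[KMM93] M. Kojima, N. Megiddo, and S. Mizuno, Theoretical Convergence of Large-Step Primal-Dual Interior Point Algorithms for Linear Programming, *Mathematical Programming* 59 (1993), pp. 1-21.

[LMS91] I.J. Lustig, R.E. Marsten, and D.F. Shanno, Computational Experience with a Primal-Dual Interior Point Method for Linear Programming, *Linear Algebra and Its Applications* 152 (1991), pp. 191-222.

[Ma97] W.F. Mascarenhas, The Affine Scaling Algorithm Fails for Stepsize 0.999, *SIAM Journal on Optimization* 7 (1997), pp. 34-46.

[MMS89] K.A. McShane, C.L. Monma, and D. Shanno, An Implementation of a Primal-Dual Interior Point Method for Linear Programming, *ORSA Journal on Computing* 1 (1989), pp. 70-83.

[MTT92] S. Mizuno, M.J. Todd, and L. Tunçel, Monotonicity of Primal and Dual Objective Values in Primal-Dual Interior-Point Algorithms, Technical Report 1014, School of OR and IE, Cornell University, 1992.

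[MV99] M. Muramatsu and R.J. Vanderbei, Primal-Dual Affine-Scaling Algorithms Fail for Semidefinite Programming, *Mathematics of Operations Research* 24 (1999), pp. 149-175.

[Sc83] R.B. Schnabel, Quasi-Newton Methods Using Multiple Secant Equations, Technical Report CU-CS-247-83, University of Colorado, Boulder, 1983.

[THG17] A.B. Taylor, J.M. Hendrickx, and F. Glineur, Smooth Strongly Convex Interpolation and Exact Worst-Case Performance of First-Order Methods, *Mathematical Programming* 161 (2017), pp. 307-345.

[TM95] T. Tsuchiya and M. Muramatsu, Global Convergence of a Long-Step Affine Scaling Algorithm for Degenerate Linear Programming Problems, *SIAM Journal on Optimization* 5 (1995), pp. 525-551.
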